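# Random Filterbanks Conditioned on Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** What does a random convolutional layer look like when it happens to be stable? We condition $J$ Gaussian filters of length $T$ on having condition number at most $1+\varepsilon$, and let $\varepsilon$ tend to zero. The limit is exactly solvable for all $J,T\ge2$: its lattice parameters form a random walk on the sphere with explicit steps. This gives an exact sampler of tight filterbanks and the sharp lower tail of the condition number. The mean energy of the taps follows a beta-binomial law. It occupies about $\sqrt T$ taps for two filters, and approaches a parabola for three filters and a semicircle for four. As an application, we prove that a Gaussian filterbank of unit mean energy lies at mean squared distance $(1+o(1))(T-1)/(2JT)$ from the tight filterbanks of the same size as $J\to\infty$, uniformly in $T$.

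## I. Introduction

A convolutional layer with one input channel is a filterbank $\Phi$, which maps a signal $x\in\mathbb R^N$ to its circular convolutions with filters $w_1,\dots,w_J\in\mathbb R^T$. Its stability is measured by $\kappa=B/A$, where $A$ and $B$ are the best constants in $A\|x\|^2\le\|\Phi x\|^2\le B\|x\|^2$. The filterbank is *tight* if $\kappa=1$.

Haider, Lostanlen, Ehler, and Balazs [1] observed that Gaussian initialization is badly conditioned for the long filters used on raw audio. They proposed the scaling law $J\propto\log T$, and left open the distribution of $\kappa$ at finite $J$ and $T$. Later work computed means and variances for strided layers and designed penalties that promote tightness [2].

Tightness can also be built in, through the classical factorization into elementary delays [3]. This factorization underlies trainable orthogonal convolutions [4], [5], as well as random ones whose factors are drawn independently [6], [7]. However, the choice of independent factors is not derived from Gaussian initialization.

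For a fully connected layer, such a derivation is immediate. By symmetry, a Gaussian matrix conditioned on $\kappa\to1$ becomes a multiple of a uniformly distributed isometry. In this article, we ask what the same conditioning does to a convolutional layer, where symmetry does not determine the answer. We find that independent factors are correct only for $J=2$. For $J\ge3$, consecutive factors align, and the effective filter length changes from order $\sqrt T$ to order $T$.

To our knowledge, this question has not been studied, although the answer has relatives. Natural ensembles of autoregressive models and of unitary matrices have independent reflection coefficients [8], [9]. Closest to our computation, Pickrell [10], [11] factorized measures and Toeplitz determinants for loops in $SU(2)$; our identity (13) is a real $J$-channel counterpart of [11, Theorem 2.2]. Beta laws are known to arise from two-state chains that switch at rate proportional to $1/k$ [12]. Average-case distances to special classes of tight frames, without convolutional structure, are studied in [13].

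In Section II, we determine the conditional law, the probability that $\kappa\le1+\varepsilon$ to leading order, and the distribution of energy over the taps. In Section III, we use these formulas to find how far a typical Gaussian filterbank is from a tight one.

## II. Gaussian FIR Filterbank Conditioned on Tightness

We assume $J,T\ge2$ and $N\ge2T-1$, and abbreviate
$$n=T-1,\qquad d=J-2.$$
We identify $\Phi$ with the matrix $W\in\mathbb R^{T\times J}$ whose columns are the filters, and write $\|W\|$ for its Frobenius norm. Its rows $W[0],\dots,W[n]\in\mathbb R^J$ are the *taps*. With $W(z)=\sum_tW[t]z^t$ and $r_\tau(W)=\sum_{t=0}^{n-\tau}\langle W[t],W[t+\tau]\rangle$, we have
$$\|W(e^{i\omega})\|^2=\|W\|^2+2\sum_{\tau=1}^n r_\tau(W)\cos\tau\omega. \tag{1}$$
The bounds $A$ and $B$ are the minimum and maximum of (1) on the grid $2\pi\mathbb Z/N$.

For $r=(r_1,\dots,r_n)$, let $|r|$ be the maximum minus the minimum of $2\sum r_\tau\cos\tau\omega$ on this grid. Since $N\ge2n+1$, this is a norm. We denote the volume of its unit ball by $v_{T,N}$. The tight filterbanks, together with zero, form the cone $\mathcal T=\{W:r(W)=0\}$.

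For $\lambda\in\mathbb R^n$, let $L(\lambda)$ be the $T\times T$ Toeplitz matrix with entries $\lambda_{|s-t|}$, where $\lambda_0=0$. Then
$$\langle\lambda,r(W)\rangle=\tfrac12\langle L(\lambda)W,W\rangle. \tag{2}$$

### A. A random walk on the sphere

For a unit vector $u\in\mathbb R^J$, the matrix $D_u(z)=I+(z-1)uu^\top$ delays the component along $u$ by one sample. It is unitary for $|z|=1$. Hence
$$\Theta(z)=D_{u_0}(z)D_{u_1}(z)\cdots D_{u_{n-1}}(z)\,u_n \tag{3}$$
is a tight filterbank with $T$ taps and unit norm, for any unit vectors $u_0,\dots,u_n$.

Draw $u_0$ uniformly. For $k=1,\dots,n$, draw $u_k$ from the hemisphere $c_k:=\langle u_{k-1},u_k\rangle>0$, with density proportional to $c_k^{kd}$. Equivalently, each step takes a uniformly random tangent direction, and
$$c_k^2\sim\mathrm{Beta}\Big(\frac{kd+1}2,\frac{J-1}2\Big) \tag{4}$$
independently. We write $\nu$ for the resulting law of $\Theta$.

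**Theorem II.1.** *Let $W$ have i.i.d. $\mathcal N(0,\sigma^2)$ entries. As $\varepsilon\to0$, the law of $W/\|W\|$ given $\kappa\le1+\varepsilon$ converges weakly to $\nu$. Moreover,*
$$\mathbb P[\kappa\le1+\varepsilon]\sim v_{T,N}\,K_{J,T}\,\varepsilon^{T-1},\qquad K_{J,T}=\frac{\Gamma(JT/2)}{\pi^{n/2}\,\Gamma(J/2)}\prod_{k=1}^n\frac{\Gamma\big(\frac{kd+1}2\big)}{\Gamma\big(\frac{kd+J}2\big)}. \tag{5}$$

Thus, (3) samples the conditioned filterbank exactly in $O(JT^2)$ operations. The volume $v_{T,N}$ does not depend on $J$, so (5) gives the dependence on the number of filters in closed form. For example, $K_{2,T}=(T-1)!$.

The proof uses the measure $\mu=\delta(r(W))\,dW$. Near a point of $\mathcal T$ where $r$ is a submersion, choose coordinates $(r,y)$ and write $dW=m(r,y)\,dr\,dy$. Then $\mu$ is $m(0,y)\,dy$. By a change of variables, multiplying the defining functions $r$ by a smooth invertible matrix function divides $\mu$ by the absolute value of its determinant.

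**Lemma II.2.** *The map $r$ is a submersion at every point of $\mathcal T^*=\{W\in\mathcal T:W[n]\ne0\}$. Each such point is uniquely of the form $a\Theta$, with $a>0$ and $\Theta$ as in (3) with all $c_k>0$. In these coordinates,*
$$d\mu=a^{J+nd-1}\prod_{k=1}^nc_k^{kd}\;da\,du_0\cdots du_n, \tag{6}$$
*where $du_k$ is surface measure on the sphere.*

*Proof.* We use induction on $n$. For $n=0$ there is no constraint, and (6) is the formula for polar coordinates.

Let $n\ge1$ and consider any $W$, tight or not, with $W[n]\neq0$. Write $W[n]=\rho u$ with $\rho>0$ and $\|u\|=1$. Set $s=\langle u,W[0]\rangle$ and
$$V[t]=(I-uu^\top)W[t]+uu^\top W[t+1],\qquad0\le t<n.$$
Then
$$W(z)=su+D_u(z)V(z),\qquad\rho=\langle u,V[n-1]\rangle.$$
For fixed $u$, the change from $(\rho,W[0],\dots,W[n-1])$ to $(s,V)$ is orthogonal. Therefore $(u,s,V)$ are coordinates, subject only to $\langle u,V[n-1]\rangle>0$, and
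$$dW=\rho^{J-1}\,du\,ds\,dV.$$

Since $D_u$ is unitary on the circle, $D_uV$ and $V$ have the same autocorrelations. Hence
$$r_\tau(W)=r_\tau(V)+s\langle u,V[\tau-1]\rangle\quad(1\le\tau<n),\qquad r_n(W)=s\rho.$$
So $r(W)$ is the image of $(r_1(V),\dots,r_{n-1}(V),s)$ under a triangular matrix of determinant $\rho$. It vanishes exactly when $s=0$ and $V$ is tight. The submersion property passes from $V$ to $W$, and
$$d\mu(W)=\rho^{J-2}\,du\,d\mu(V).$$
By induction, $V=aD_{u_1}\cdots D_{u_{n-1}}u_n$, whose last tap is $ac_2\cdots c_nu_1$. With $u_0=u$, we get $\rho=ac_1\cdots c_n$, and (6) follows. ∎

The cone $\mathcal T$ has singular points, such as filterbanks whose first and last taps vanish. The conditional law could in principle concentrate there. The next lemma, proved in the appendix, rules this out.

**Lemma II.3.** *If $W$ has i.i.d. standard Gaussian entries, then*
$$\lim_{\eta\to0}\ \sup_{\varepsilon>0}\ \varepsilon^{-n}\,\mathbb P\big[\|W[n]\|\le\eta,\ |r(W)|\le\varepsilon\big]=0.$$

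*Proof of Theorem II.1.* We may take $\sigma=1$. Let $\gamma$ be the density of $W$. For every continuous $f\ge0$ with compact support,
$$\varepsilon^{-n}\,\mathbb E\big[f(W);\,|r(W)|\le\varepsilon\big]\to v_{T,N}\int_{\mathcal T^*}f\gamma\,d\mu. \tag{7}$$
If the support avoids $\{W[n]=0\}$, this follows from the definition of $\mu$ and a partition of unity. In general, we multiply $f$ by a cutoff in $\|W[n]\|$ and remove the cutoff using Lemma II.3.

Put $\bar W=W/\|W\|$, which is independent of $\|W\|$. Take $f=\psi(\|W\|^2)\phi(\bar W)$, where $\phi,\psi\ge0$ are continuous, $\psi$ is supported in $[1,1+\eta]$, and $\mathbb E\psi(\|W\|^2)=1$. We have $J+nd=JT-2n$ and
$$\int_{c_k>0}c_k^{kd}\,du_k=\pi^{(J-1)/2}\,\frac{\Gamma\big(\frac{kd+1}2\big)}{\Gamma\big(\frac{kd+J}2\big)}. \tag{8}$$
The constant $K_{J,T}$ is the product of the integrals (8) times the ratio of sphere areas $|S^{J-1}|/|S^{JT-1}|$. Comparing (6) with polar coordinates in $\mathbb R^{JT}$ therefore gives
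$$\int f\gamma\,d\mu=K_{J,T}\;\mathbb E\big[\psi(\|W\|^2)\|W\|^{-2n}\big]\int\phi\,d\nu.$$
Let $F(\varepsilon)=\mathbb E[\phi(\bar W);|r(\bar W)|\le\varepsilon]$. The expectation in (7) lies between $F(\varepsilon/(1+\eta))$ and $F(\varepsilon)$. Letting $\varepsilon\to0$ and then $\eta\to0$ yields
$$\varepsilon^{-n}F(\varepsilon)\to v_{T,N}K_{J,T}\int\phi\,d\nu.$$
Finally, the bounds of $\bar W$ satisfy $B-A=|r(\bar W)|$ and $A\le1\le B$. Hence
$$\Big\{|r(\bar W)|\le\frac{\varepsilon}{1+\varepsilon}\Big\}\subset\{\kappa\le1+\varepsilon\}\subset\{|r(\bar W)|\le\varepsilon\}.$$
The choice $\phi=1$ gives (5), and dividing by it gives the weak convergence. ∎

### B. Energy envelope of the filters

Before conditioning, every tap carries the same mean energy. Conditioning imposes a window. Let
$$X\sim\mathrm{Beta}\Big(\frac{J-1}{J-2},\frac{J-1}{J-2}\Big)\ \text{ if }J\ge3,\qquad X=\tfrac12\ \text{ if }J=2.$$

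**Theorem II.4.** *Let $\Theta\sim\nu$. Then $\mathbb E\langle\Theta[s],\Theta[t]\rangle=0$ for $s\ne t$, and*
$$e_t:=\mathbb E\|\Theta[t]\|^2=\binom nt\,\mathbb E\big[X^t(1-X)^{n-t}\big]. \tag{9}$$

*Proof.* Let $V_k=D_{u_k}\cdots D_{u_{n-1}}u_n$, so that $V_n=u_n$ and $V_0=\Theta$. Fix a lag $\tau\ge0$ and $y\in\mathbb C$, and set
$$C_k=\sum_ty^t\,V_k[t]V_k[t+\tau]^\top,$$
$$p_k=\operatorname{Tr}C_k,\qquad q_k=u_k^\top C_ku_k,\qquad q_k'=u_{k-1}^\top C_ku_{k-1}.$$
Since $D_{u_{k-1}}$ delays one component,
$$q_{k-1}=yq_k',\qquad p_{k-1}=p_k+(y-1)q_k'.$$
Given $u_k,\dots,u_n$, the vector $u_{k-1}$ has density proportional to $c_k^{kd}$ on its hemisphere. By (4), the conditional mean of $u_{k-1}u_{k-1}^\top$ is $(I+kd\,u_ku_k^\top)/(J+kd)$. Thus $q_k'$ has conditional mean $(p_k+kd\,q_k)/(J+kd)$.

Define $m_j=\prod_{i=1}^j\frac{1+(i-1)d}{J+id}$ and
$$f_k=\sum_j\binom kjm_j(y-1)^j,\qquad g_k=\sum_j\binom kj jd\,m_j(y-1)^j.$$
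Then $g_k=kd(f_k-f_{k-1})$. Moreover,
$$(y-1)(f_{k-1}+g_{k-1})+g_{k-1}=(J+kd)(f_k-f_{k-1}),$$
because the coefficient of $(y-1)^j$ on the left is $\binom{k-1}{j-1}m_j\,[(J+jd)+(k-j)d]$. Hence $M_k=f_kp_k+g_kq_k$ satisfies
$$M_{k-1}=f_{k-1}p_k+(J+kd)(f_k-f_{k-1})\,q_k'. \tag{10}$$
The conditional mean of (10) is $M_k$, so $M_n,\dots,M_0$ is a martingale that ends at $p_0$.

If $\tau>0$, then $M_n=0$, which gives the first claim. If $\tau=0$, we use $(1+jd)m_j=\mathbb EX^j$ to obtain
$$\sum_te_ty^t=M_n=f_n+g_n=\mathbb E\big[(1-X+Xy)^n\big].\qquad∎$$

The window is also visible in a single long sample. The proof is in the appendix.

**Proposition II.5.** *Fix $J\ge3$. As $T\to\infty$, the random measure $\sum_t\|\Theta[t]\|^2\delta_{t/n}$ converges weakly, in probability, to the law on $[0,1]$ with density proportional to $(s(1-s))^{1/(J-2)}$.*

### C. Numerical example

Table I evaluates (9). By *duration* we mean the standard deviation of the distribution $(e_t)$, whose square is $\frac n4\cdot\frac{2(J-1)+n(J-2)}{3J-4}$.

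**Table I.** Energy envelope of the conditioned filterbank.

| $J$ | Envelope for large $T$ | Duration at $T=1024$ |
|---|---|---|
| 2 | bell of width $\sqrt T/2$ | 16 |
| 3 | parabola | 229 |
| 4 | semicircle | 256 |
| 40 | nearly flat | 293 |
| any, unconditioned | flat | 296 |

For comparison, consider a cascade of factors $I+(z-1)P_k$ whose projections $P_k$ are i.i.d. and rotation invariant, so that $\mathbb EP_k=\theta I$. The recursion for $p_k$ then gives the binomial envelope with parameters $(n,\theta)$. At $T=1024$, its duration is at most 16 taps for every $J$.

## III. Optimal Transport meets Frame Theory

So far, we have described a rare event. We now return to a typical Gaussian filterbank and ask how much its weights must change to make it tight. The usual normalization by the inverse square root of the frame operator does not answer this, because it lengthens the filters. Here, both $J$ and $T$ stay fixed. All constants in $O(\cdot)$ in this section are absolute.

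### A. Distance to the tight filterbanks

**Theorem III.1.** *Let $W$ have i.i.d. $\mathcal N(0,\sigma^2)$ entries with $\sigma^2=(JT)^{-1}$. Uniformly in $T\ge2$,*
$$\mathbb E\big[\operatorname{dist}(W,\mathcal T)^2\big]=\frac{T-1}{2JT}\Big(1+O\big(J^{-1/4}\sqrt{\log J}\big)\Big). \tag{11}$$
*Moreover, $W$ can be coupled with a tight filterbank $Z$ such that $Z/\|Z\|\sim\nu$ and $\mathbb E\|W-Z\|^2$ also satisfies (11).*

No relation between $J$ and $\log T$ is required. However long the filters are, a perturbation with relative energy about $1/(2J)$ removes the instability completely. This is half the mean squared distance to a linear subspace of the same codimension as $\mathcal T$.

To prove this, we start from the conditioned filterbank and move away from $\mathcal T$ in a random normal direction. The formulas of Section II show that the result is almost Gaussian.

By (2), the normal space at $Z\in\mathcal T^*$ is $\{L(\lambda)Z:\lambda\in\mathbb R^n\}$. Define the positive definite matrix $G(Z)$ by $\lambda^\top G(Z)\lambda=\|L(\lambda)Z\|^2$. By the coarea formula, surface measure on $\mathcal T^*$ is $\sqrt{\det G}\,d\mu$.

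**Lemma III.2.** *On the set where $Z\in\mathcal T^*$ and $L=L(\lambda)$ satisfies $\|L\|_{\rm op}<1$, the map $\Psi(Z,\lambda)=(I+L)Z$ is injective, and $\operatorname{dist}(\Psi,\mathcal T)=\|LZ\|$. Its Jacobian with respect to $d\mu\,d\lambda$ satisfies*
$$\operatorname{Jac}\Psi\ge\det G(Z)\,\det(I+L)^J\,(1+\|L\|_{\rm op})^{-n}.$$

*Proof.* We use the standard Lagrange multiplier certificate. For any $Z'\in\mathcal T$, (2) gives $\langle LZ,Z\rangle=\langle LZ',Z'\rangle=0$. Therefore
$$\|\Psi-Z'\|^2-\|\Psi-Z\|^2=\langle(I+L)(Z'-Z),Z'-Z\rangle.$$
So $Z$ is the unique nearest point, and $LZ=\Psi-Z$ then determines $\lambda$.

The differential of $\Psi$ is block triangular with respect to the tangent and normal spaces. Hence $\operatorname{Jac}\Psi$ equals $\det G(Z)$ times the determinant of the tangential block of $I+L$, acting on $\mathbb R^{T\times J}$. By Fischer's inequality, $\det(I+L)^J$ is at most the product of the determinants of the tangential and normal blocks. The latter is at most $(1+\|L\|_{\rm op})^n$. ∎

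Let $Z=a\Theta$, where $\Theta\sim\nu$ and $a^2\sim\chi^2(J+nd)$ are independent. By (6), $Z$ has law $\gamma\,d\mu/\Lambda$, where $\gamma$ is the standard Gaussian density and $\Lambda=\int\gamma\,d\mu$. The following estimates are proved in the appendix.

**Lemma III.3.** *For $J\ge4$:*

1. $\Lambda\ge\prod_{k=1}^n(2\pi kJ)^{-1/2}$.
2. $\mathbb E\log\det G(Z)\ge\sum_{k=1}^n\log(2kJ)-O(n/J)$.
3. $\mathbb E\|L(\lambda)Z\|^2=\sum_{k=1}^n\alpha_k\lambda_{T-k}^2$, *where* $2kJ-O(T)\le\alpha_k\le2kJe^{1/d}$.

### B. From normal coordinates to relative entropy

We use two classical inequalities.

- **Talagrand [14].** A random vector $Y$ with relative entropy $H$ with respect to the standard Gaussian law can be coupled with a standard Gaussian $Y'$ so that $\mathbb E\|Y-Y'\|^2\le2H$.
- **Šidák [15].** Centered jointly Gaussian variables satisfy $\mathbb P[\max_i|Y_i|\le b]\ge\prod_i\mathbb P[|Y_i|\le b]$.

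*Proof of Theorem III.1.* Rescale to $\sigma=1$, so that the claimed main term is $n/2$. For bounded $J$, the claim holds with $Z$ independent of $W$, since $\mathbb E\|W\|^2$ and $\mathbb E\|Z\|^2$ are at most $2Jn$. We may therefore assume that $J\ge4$ and $\delta:=4J^{-1/2}\log J\le1/2$.

*Step 1: the normal displacement.* Put
$$s_k^2=\frac1{4J\max(k,T/J)},\qquad\lambda_{T-k}=s_k\xi_k\quad(1\le k\le n).$$
Comparison with an integral gives $4\sum s_k^2\le(1+\log J)/J$.

Suppose first that $\xi$ is standard Gaussian. Then $\ell(\omega)=2\sum\lambda_\tau\cos\tau\omega$ has variance at most $2(\log J)/J$, so $\mathbb P[|\ell(\omega)|>\delta/2]\le2/J$. We have $\|L\|_{\rm op}\le\|\ell\|_\infty$. By Bernstein's inequality $\|\ell'\|_\infty\le n\|\ell\|_\infty$, the norm $\|\ell\|_\infty$ is at most twice the maximum of $|\ell|$ on $7n$ equispaced points. Šidák's inequality gives
$$P:=\mathbb P\big[\|L\|_{\rm op}\le\delta\big]\ge(1-2/J)^{7n}.$$

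From now on, $\xi$ is conditioned on this event and is independent of $Z$. Its relative entropy is $-\log P=O(n/J)$. Also $\mathbb E\|\xi\|^2\le n$, because in each direction the conditioning only truncates the radius from above.

*Step 2: its length.* By Lemma III.3(3), we have $\alpha_ks_k^2\le e^{1/d}/2$ and
$$\sum_k\alpha_ks_k^2\ge\sum_k\frac{k-O(T/J)}{2\max(k,T/J)}\ge\frac n2-O\Big(\frac{n\log J}J\Big).$$
By Talagrand's inequality, $\xi$ is within $O(\sqrt{n/J})$ of a standard Gaussian vector in $L^2$. Hence
$$\big(\mathbb E\|LZ\|^2\big)^{1/2}=\Big(\mathbb E\sum_k\alpha_ks_k^2\xi_k^2\Big)^{1/2}=\sqrt{n/2}+O\big(\sqrt{n/J}\big). \tag{12}$$

*Step 3: relative entropy.* Let $W'=\Psi(Z,\lambda)$, and let $h$ be the density of $\lambda$. By injectivity, $W'$ has density $\gamma(Z)h(\lambda)/(\Lambda\operatorname{Jac}\Psi)$. Since $\|W'\|^2=\|Z\|^2+\|LZ\|^2$, its relative entropy is
$$H=\mathbb E\big[\log h(\lambda)-\log\Lambda-\log\operatorname{Jac}\Psi+\tfrac12\|LZ\|^2\big].$$
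Here
$$\log h(\lambda)=-\log P-\tfrac12\sum_k\log(2\pi s_k^2)-\tfrac12\|\xi\|^2.$$
Since $\operatorname{Tr}L=0$, $\operatorname{Tr}L^2=2\sum k\lambda_{T-k}^2$, and $4kJs_k^2\le1$,
$$-J\log\det(I+L)\le\frac J2(1+2\delta)\operatorname{Tr}L^2\le\frac{1+2\delta}4\|\xi\|^2.$$
Likewise, $\tfrac12\mathbb E\|LZ\|^2\le\tfrac14e^{1/d}\,\mathbb E\|\xi\|^2$. The three multiples of $\mathbb E\|\xi\|^2$ thus add up to $O(n\delta)$. Lemmas III.2 and III.3 bound the remaining terms:
$$\begin{aligned}H&\le\sum_k\Big(-\tfrac12\log(2\pi s_k^2)+\tfrac12\log(2\pi kJ)-\log(2kJ)\Big)+O(n\delta)\\&=\tfrac12\sum_{k\le T/J}\log\frac{T}{kJ}+O(n\delta).\end{aligned}$$
The last sum is at most $T/J$, so $H=O(n\delta)$.

*Step 4: conclusion.* Talagrand's inequality couples $W'$ with a standard Gaussian $W$ so that $\mathbb E\|W-W'\|^2=O(n\delta)$. By Lemma III.2, both $\operatorname{dist}(W,\mathcal T)$ and $\|W-Z\|$ differ from $\|LZ\|$ by at most $\|W-W'\|$. By (12), both have $L^2$ norm $\sqrt{n/2}\,(1+O(\sqrt\delta))$. ∎

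## IV. Conclusion

Conditioning Gaussian filters on stability singles out one law on the tight filterbanks, and this law can be sampled exactly. With at least three filters, it spreads energy across the whole receptive field, which cascades of i.i.d. rotation-invariant factors fail to do. With many filters, it is as close to Gaussian initialization as any law on tight filterbanks can be, to leading order and at every filter length.

Our description of $\kappa$ covers only its lower tail at fixed $J$ and $T$. The conditional law for a fixed tolerance as $T\to\infty$ is still unknown, as are its analogues for strided and two-dimensional layers. We have not tested how initialization from $\nu$ affects training.

## V. Appendix

Lemma II.3 rests on an integrability property of Toeplitz determinants.

**Lemma V.1.** *For every $n\ge1$, $\int_{\mathbb R^n}|\det(I+iL(\lambda))|^{-1}\,d\lambda<\infty$.*

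*Proof.* Let $Q_n=I+iL(\lambda_1,\dots,\lambda_n)$ and $\Delta_n=\det Q_n$, with $Q_0=1$. We prove by induction that $|\Delta_n|^{-1}\log^q(2+\|\lambda\|)$ is integrable for every $q\ge0$. For $n=1$, this holds because $\Delta_1=1+\lambda_1^2$.

For $n\ge2$, the Schur complement of the central block $Q_{n-2}$ in $Q_n$ has the form
$$S=\begin{pmatrix}\alpha&\beta+i\lambda_n\\ \beta+i\lambda_n&\alpha\end{pmatrix},\qquad\alpha=\frac{\Delta_{n-1}}{\Delta_{n-2}}.$$
The numbers $\alpha,\beta$ depend only on $\lambda'=(\lambda_1,\dots,\lambda_{n-1})$. Since $\|Q_{n-2}^{-1}\|_{\rm op}\le1$, their moduli are at most $R=1+\|\lambda'\|^2$.

Every $y\in\mathbb C^2$ extends to a vector $x\in\mathbb C^{n+1}$ with $y^*Sy=x^*Q_nx$. Its real part is $\|x\|^2\ge\|y\|^2$. So the eigenvalues $\zeta_\pm=\alpha\pm(\beta+i\lambda_n)$ of $S$ have real part at least one. From $\Delta_n=\Delta_{n-2}\zeta_+\zeta_-$ we get
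$$\frac{\Delta_{n-1}}{\Delta_n}=\frac{\alpha}{\zeta_+\zeta_-}=\frac12\Big(\frac1{\zeta_+}+\frac1{\zeta_-}\Big).$$
On $|\lambda_n|\le4R$, the last expression shows that the modulus of this ratio has integral $O(\log(2+R))$ in $\lambda_n$. For $|\lambda_n|>4R$, the middle expression bounds it by $4R/\lambda_n^2$. Consequently,
$$\int_{\mathbb R}\frac{\log^q(2+\|\lambda\|)}{|\Delta_n|}\,d\lambda_n\le C_q\,\frac{\log^{q+1}(2+\|\lambda'\|)}{|\Delta_{n-1}|},$$
which completes the induction. ∎

*Proof of Lemma II.3.* By equivalence of norms, we may replace $|r|$ by the Euclidean norm. The probability is then at most
$$e\cdot\mathbb E\exp\Big(-\frac{\|W[n]\|^2}{2\eta^2}-\frac{\|r(W)\|^2}{2\varepsilon^2}\Big).$$
We insert
$$e^{-\|r\|^2/(2\varepsilon^2)}=\frac{\varepsilon^n}{(2\pi)^{n/2}}\int e^{-\varepsilon^2\|\lambda\|^2/2-i\langle\lambda,r\rangle}\,d\lambda$$
and integrate over the $J$ independent filters using (2). With $b$ the last coordinate vector of $\mathbb R^T$, the probability divided by $\varepsilon^n$ is at most
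$$e\int\big|\det(I+iL+\eta^{-2}bb^\top)\big|^{-J/2}\,d\lambda.$$
The determinant equals $\det(I+iL)\,\big(1+\eta^{-2}b^\top(I+iL)^{-1}b\big)$, and
$$\operatorname{Re}\,b^\top(I+iL)^{-1}b=b^\top(I+L^2)^{-1}b>0.$$
So the integrand tends to zero pointwise as $\eta\to0$. Since $J\ge2$ and $|\det(I+iL)|\ge1$, it is at most $|\det(I+iL)|^{-1}$. Lemma V.1 and dominated convergence finish the proof. ∎

*Proof of Proposition II.5.* We use the martingale (10) with $\tau=0$ and $|y|=1$. Then $C_k$ is symmetric and $\|C_k\|_{\rm op}\le1$.

The $m_j$ are the moments of a variable $X'\sim\mathrm{Beta}(1/d,(J+d-1)/d)$, whose mean is $1/(J+d)$. Hence $f_k=\mathbb E(1-X'+X'y)^k$ and
$$(J+kd)\,|f_k-f_{k-1}|\le k\,|y-1|.$$
Let $\Pi_k=(I-u_ku_k^\top)C_ku_k$ and $b_k=\sqrt{1-c_k^2}$. Decomposing $u_{k-1}$ along $u_k$ and its orthogonal complement gives
$$|q_k'-q_k|\le2b_k\|\Pi_k\|+2b_k^2.$$
The variable $b_k$ is independent of $u_k,\dots,u_n$. By (4), $\mathbb Eb_k^2\le2/k$ and $\mathbb Eb_k^4\le8/k^2$. Summing the variances of the martingale increments, we obtain
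$$\mathbb E|p_0-\mathbb Ep_0|^2\le|y-1|^2\sum_{k=1}^n\big(16k\,\mathbb E\|\Pi_k\|^2+64\big).$$

We claim that $\sum_k\mathbb E\|\Pi_k\|^2=o(n)$, uniformly in $y$. Fix an integer $R$, let $k\ge R$, and replace $u_{k-1},\dots,u_{k-R+1}$ by $u_k$. For $0\le j<R$, this turns $V_{k-j}$ into $D_{u_k}^jV_k$, and $\Pi_{k-j}$ into
$$\tilde\Pi_j=\sum_t\langle u_k,V_k[t-j]\rangle\;y^t\,(I-u_ku_k^\top)V_k[t].$$
This is the correlation of a sequence of norm at most one with the scalar filter $u_k^\top V_k$. The frequency response of that filter is bounded by one, because $V_k$ is tight with unit norm. Hence $\sum_j\|\tilde\Pi_j\|^2\le1$.

On the unit circle, the factors $D_u$ are unitary and Lipschitz in $u$. Therefore
$$\|\Pi_{k-j}-\tilde\Pi_j\|\le C_R\max_{l<R}\|u_{k-l}-u_k\|,$$
which tends to zero in $L^2$ as $k\to\infty$, uniformly in $n$ and $y$. So $\sum_{j<R}\mathbb E\|\Pi_{k-j}\|^2\le2$ for all large $k$. This gives $\sum_k\mathbb E\|\Pi_k\|^2\le2n/R+O_R(1)$ and proves the claim.

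Now take $y=e^{i\theta/n}$ with $\theta$ fixed. Then $p_0$ is the Fourier transform of the random measure at $\theta$. Its variance tends to zero, and its mean tends to $\mathbb Ee^{i\theta X}$ by Theorem II.4. These exponentials span a dense subspace of $C[0,1]$, so the proposition follows. ∎

*Proof of Lemma III.3.* (1) We integrate $\gamma$ against (6), using (8) and $(k-1)d+J=kd+2$. This gives
$$\Lambda=\prod_{k=1}^n\frac{\Gamma\big(\frac{kd+1}2\big)}{2\sqrt\pi\;\Gamma\big(\frac{kd+2}2\big)}.$$
The bound follows from $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$ and $kd+1\le kJ$.

(2) Let $\ell_\pm(z)=\sum_\tau\lambda_\tau z^{\pm\tau}$. The matrix $L(\lambda)\Theta$ consists of the coefficients with indices $0,\dots,n$ of $(\ell_++\ell_-)\Theta$. By tightness, multiplication by $\Theta$ is an isometry, so
$$\|(\ell_++\ell_-)\Theta\|^2=\|\ell_+\Theta\|^2+\|\ell_-\Theta\|^2.$$
Coefficients above $n$ come only from $\ell_+\Theta$, and coefficients below $0$ only from $\ell_-\Theta$. Subtracting them from both sides gives
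$$\|L(\lambda)\Theta\|^2=\|(\ell_+\Theta)_{\le n}\|^2+\|(\ell_-\Theta)_{\ge0}\|^2.$$
We write this as $G(\Theta)=G_+(\Theta)+G_-(\Theta)$.

Time reversal of the filters exchanges $G_+$ and $G_-$. It preserves the Gaussian law and $\kappa$, so it preserves $\nu$ by Theorem II.1. Concavity of $\log\det$ now yields
$$\mathbb E\log\det G(\Theta)\ge n\log2+\mathbb E\log\det G_-(\Theta).$$

To compute $\det G_-$, write $\Theta=D_{u_0}V_1$ and $Y=\ell_-V_1$. Then
$$\|(\ell_-\Theta)_{\ge0}\|^2=\|Y_{\ge0}\|^2+\langle u_0,Y[-1]\rangle^2.$$
The first term is the form $G_-(V_1)$ in $\lambda_1,\dots,\lambda_{n-1}$. In $\langle u_0,Y[-1]\rangle$, the coefficient of $\lambda_n$ is $\langle u_0,V_1[n-1]\rangle=c_1\cdots c_n$. Hence $\det G_-(\Theta)=(c_1\cdots c_n)^2\det G_-(V_1)$, and by induction
$$\det G_-(\Theta)=\prod_{k=1}^nc_k^{2k}. \tag{13}$$

By Jensen's inequality and (4),
$$\mathbb E\log c_k^2\ge-\log\mathbb Ec_k^{-2}=\log\frac{kd-1}{(k+1)d}\ge\log\frac k{k+1}-\frac2{kd}.$$
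Since $\prod_k(k/(k+1))^k=n!/T^n$, we get $\mathbb E\log\det G_-(\Theta)\ge\log(n!/T^n)-2n/d$. Similarly, $\mathbb E\log a^2\ge-\log\mathbb Ea^{-2}=\log(Td)$. With $G(Z)=a^2G(\Theta)$, we conclude that
$$\mathbb E\log\det G(Z)\ge\sum_{k=1}^n\log(2kd)-\frac{2n}d=\sum_{k=1}^n\log(2kJ)-O(n/J).$$

(3) By Theorem II.4, $\mathbb E[ZZ^\top]=(JT-2n)\operatorname{diag}(e_t)$ and $e_t=e_{n-t}$. Evaluating $\operatorname{Tr}(L^2\,\mathbb E[ZZ^\top])$ gives the stated form with
$$\alpha_k=2(JT-2n)\sum_{t<k}e_t.$$
The maximum of the density of $X$ is $1/\int_0^1(4s(1-s))^{1/d}\,ds$, which is at most $e^{(2-\log4)/d}\le e^{1/d}$ by Jensen's inequality. Hence (9) gives $e_t\le e^{1/d}/T$. Since the $e_t$ sum to one,
$$\frac kT-(e^{1/d}-1)\le\sum_{t<k}e_t\le e^{1/d}\,\frac kT,$$
and both bounds on $\alpha_k$ follow. ∎
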